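\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Partial Relay Cooperation among Any Number of Nodes on a Collision Channel: Stable Throughput and Static Flow Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ nodes that use slotted ALOHA on a single collision channel with erasures. Every node may have Bernoulli traffic of its own and may relay overheard packets, under a flow controller with fixed acceptance probabilities. For any relay topology and any transmission probabilities in $(0,1)$, we prove that stability is decided by the service rate of one explicitly identified node in one dominant system. This criterion leaves at most one point undecided on each ray of arrival rates, and none when the transmission probabilities sum to at most one. We then optimize the acceptance probabilities. Suppose that the transmission probabilities sum to at most one and that every direct link succeeds with probability bounded below by a constant. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm then comes within a factor $1+\varepsilon$ of the maximum stable throughput. In the same setting the exact problem is NP-hard, and the running time cannot also be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
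\end{abstract}

\section{Introduction}
\label{sec:intro}

A wireless node that overhears a failed transmission can take over the packet and deliver it itself. This form of cooperation needs no change to the physical layer, and it can raise the stable throughput of bursty sources \cite{Sadek,Rong}. Under random access it also has a price, since a relay that holds packets collides with the nodes it is helping.

Pappas, Jeon, Yuan, Traganitis and Ephremides \cite{Partial} balanced the two effects with a flow controller that accepts each overheard packet with a fixed probability. For one source and one relay, they derived the stability region and the best acceptance probability, which can lie strictly between zero and one. They left larger topologies as an open direction.

Even without relays, the stability of ALOHA is a hard problem, because each queue is served at a rate that depends on which other queues are empty. The two-node region is given in \cite{Tsybakov,Rao}. For $N$ nodes, Szpankowski \cite{Szpankowski} gave an exact recursive criterion in terms of stationary probabilities of dominant systems, and Luo and Ephremides \cite{Luo} identified the order in which the queues become unstable. The criterion was extended to parallel coupled queues in \cite{Borst}, and an asymptotically exact formula was obtained in \cite{Bordenave}. These works rely on the fact that adding packets to one queue can only lengthen the others.

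Relaying destroys this property. Suppose that node~1 hands packets to node~3. A packet added at node~2 interferes with the handover, so it makes the queue of node~3 \emph{shorter} in the next slot. In queueing networks with routing, a reduction of traffic can even cause instability \cite{Dumas}. Accordingly, the exact results that we know for cooperative random access concern two interacting queues, such as two relays that serve saturated users \cite{TwoRelay,Dimitriou}. For two bursty sources and one relay, \cite{TwoSource} gives inner and outer bounds. The degree of cooperation of a single full-duplex relay is optimized in \cite{Avgouleas}.

\subsection{Contributions}

We treat both questions of \cite{Partial} for any number of nodes sharing one collision channel, with Bernoulli arrivals and static flow controllers.

First, we show that a change of clock restores monotonicity in every relay topology. Let all nodes toss their transmission coins, and cancel the whole slot, including its arrivals, if an empty node attempts to transmit. The resulting process visits the same states as the network, but it is monotone, and its service rates are constant. From this we obtain a stability criterion that uses a single dominant system. It is exact up to one point on each ray, and exact everywhere when the transmission probabilities sum to at most one. The criterion has a closed form when all sources are bottlenecks, although not in general.

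Second, we settle the approximability of the best static cooperation when the transmission probabilities sum to at most one and the direct links are bounded below. The problem has a randomized polynomial-time approximation scheme, and it has no fully polynomial one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The scheme concerns the true finite network and uses no independence assumption on the queues.

Several tools are borrowed. Dominant systems and their indistinguishability from the original system come from \cite{Rao}, and our choice of bottleneck extends the ranking of \cite{Luo}. Passing to a more convenient chain is in the spirit of Anantharam \cite{Anantharam}, who treated single-hop ALOHA with a special correlated arrival law. Our contraction estimate is a form of path coupling \cite{Bubley}.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the notion of stability. Section~\ref{sec:main} states the three theorems, which are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}. Section~\ref{sec:results} works out an example, and Section~\ref{sec:conclusion} concludes.

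\section{System Model}
\label{sec:model}

Nodes $1,\dots,N$ have infinite buffers and a common destination $D$. Time is slotted. At the end of each slot, node $i$ receives an exogenous packet with probability $\lambda_i\in[0,1)$. In each slot, a nonempty node $i$ transmits with probability $q_i\in(0,1)$. If two or more nodes transmit, nothing is decoded anywhere. If $i$ transmits alone, then $D$ decodes with probability $p_{iD}$, and node $j\ne i$ decodes with probability $p_{ij}$. Any of these probabilities may be zero, so the topology is arbitrary. We put $p_{ii}=0$.

A packet decoded by $D$ leaves the network. Otherwise, each node $j$ that decoded it accepts it with probability $a_{ij}$. The accepting node of smallest index acknowledges the packet and adds it to its own queue. If no node accepts, the packet stays at $i$. Acknowledgments are instantaneous and error-free, and all random choices are independent. We call the matrix $a=(a_{ij})$ the \emph{controller}. The model of \cite{Partial} is the case $N=2$, $a_{12}=p_a$, $a_{21}=0$.

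After a collision-free transmission of $i$, the packet is at node $j\neq i$ with probability
\begin{equation}\label{eq:P}
P_{ij}=(1-p_{iD})\,p_{ij}a_{ij}\prod_{k<j}(1-p_{ik}a_{ik}),
\end{equation}
and it remains at $i$ with probability $P_{ii}=1-p_{iD}-\sum_{j\ne i}P_{ij}$. We consider only controllers under which a packet can reach $D$ from every node. Then $(\Id-P)^{-1}$ exists and is nonnegative. The row vector
\begin{equation}\label{eq:y}
y=\lambda(\Id-P)^{-1}
\end{equation}
gives the number of collision-free transmissions per slot that each node must make. Define
\begin{equation}
\sigma_i=q_i\prod_{j\ne i}(1-q_j),\quad \rho_i=\frac{y_i}{\sigma_i},\quad \rho=\max_i\rho_i .
\end{equation}
A \emph{source} is a node with $\lambda_i>0$, and a \emph{bottleneck} is a node with $\rho_i=\rho$.

\subsection{Stability Criterion}

Let $Q^t$ be the vector of queue lengths at the start of slot $t$, with $Q^0=0$.

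\begin{definition}
The network is \emph{stable} if the length of every queue converges in distribution to a finite random variable. The set of vectors $\lambda$ that are stable under the controller $a$ is denoted by $\cR(a)$.
\end{definition}

The chain $Q^t$ can reach the empty state from every state, and it can stay there. Hence stability is equivalent to the existence of a stationary law on $\mathbb{Z}_+^N$. Such a law is unique and gives positive mass to the empty state.

\section{Main Results}
\label{sec:main}

We begin with a fixed controller. For $\lambda\ne0$, let $b$ be a bottleneck. If there are several, choose one that is fewest hops from a source along links with $P_{ij}>0$.

In the \emph{dominant system}, node $b$ sends dummy packets when it is empty, and the other nodes accept and forward them like real packets. Let $\mu_b$ be the long-run fraction of slots in which $b$ transmits alone in this system, started empty. We will see that this limit exists almost surely and is a constant.

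\begin{theorem}\label{thm:region}
For any $N$, any topology, any $q\in(0,1)^N$ and any controller $a$, the following hold.
\begin{enumerate}
\item[(i)] If $y_b<\mu_b$, the network is stable. If $y_b>\mu_b$, it is transient.
\item[(ii)] If $\lambda\in\cR(a)$ and $0\le\lambda'\le\lambda$, then $\lambda'\in\cR(a)$. Each ray from the origin contains at most one point with $y_b=\mu_b$.
\item[(iii)] If $\sum_iq_i\le1$, the network is stable if and only if $y_b<\mu_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\begin{corollary}\label{cor:closed}
Suppose that every source is a bottleneck, and let
$\Pi=\prod_j(1-q_j+q_j\rho_j/\rho)$.
The network is stable if $\rho\Pi<1$ and transient if $\rho\Pi>1$.
\end{corollary}

\begin{proof}
See Section~\ref{sec:cor}.
\end{proof}

\begin{remark}
For $N=2$, the dominant system has a single free queue $j$. The condition $y_b<\mu_b$ then becomes $(1-q_j)\rho_b+q_j\rho_j<1$, which is the region found in \cite{Partial}. In general $\mu_b$ is a stationary quantity without a known closed form, as in the single-hop criterion of \cite{Szpankowski}.
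\end{remark}

We next turn to the closure over all controllers,
\begin{equation}
\cR=\bigcup_a\cR(a).
\end{equation}
The following theorem locates its boundary in any direction, and produces a controller that nearly attains it. Inputs are rational numbers.

\begin{theorem}\label{thm:ptas}
Suppose that $\sum_iq_i\le1$ and that $p_{iD}\ge1/V$ for every $i$. There is a randomized algorithm that takes the network, a direction $\lambda^0\ge0$ with $\sum_i\lambda^0_i=1$, and $\varepsilon>0$. It returns a controller $a$ and a number $\theta$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:goal}
\theta\lambda^0\in\cR(a)\quad\text{and}\quad(1+\varepsilon)\theta\lambda^0\notin\cR .
\end{equation}
Its running time is a function of $V$ and $\varepsilon$ times a fixed polynomial in the input size.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}
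The direct links serve only to bound by $V$ the expected number of collision-free transmissions of a packet. The same proof optimizes over any nonempty family of controllers that has such a bound and is defined by linear constraints on each row of $P$. The condition $\sum_iq_i\le1$ is also the one assumed in the main theorem of \cite{Bordenave}.
\end{remark}

Our running time grows very quickly with $1/\varepsilon$. The last theorem shows that polynomial growth should not be expected. It also indicates that the explicit optimum of \cite{Partial} has no efficiently computable counterpart for $N$ nodes.

\begin{theorem}\label{thm:hard}
Deciding whether $\lambda\in\cR$ is NP-hard, even if $\sum_iq_i=1/2$, every $p_{iD}\ge3/4$, and every route has at most two hops. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves \eqref{eq:goal} with probability $3/4$ on these networks in time polynomial in the input size and $1/\varepsilon$.
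\end{theorem}

\begin{proof}
See Section~\ref{sec:proof3}.
\end{proof}

\section{Proof of Theorem \ref{thm:region}}
\label{sec:proof1}

We replace slots by rounds, study the limiting laws of the new process, and then compare it with its dominant version.

\subsection{A monotone clock}

Queue lengths may now take the value $\infty$, with $\infty\pm1=\infty$. Write $\chi_i(x)=1\{x_i>0\}$. In each \emph{round} we draw independently:
\begin{itemize}
\item a set $T$ that contains each node $i$ with probability $q_i$, whether or not $i$ is empty;
\item a vector $A$ of exogenous arrivals;
\item for each node $i$, a next position for its packet, with law $(P_{i1},\dots,P_{iN},p_{iD})$.
\end{itemize}
If $T$ contains an empty node, the round is \emph{void}: the state does not change, and $A$ is discarded. Otherwise the round is played as a slot in which exactly the nodes of $T$ transmit. Let $Z_n$ be the state after $n$ rounds.

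In state $x$, a round is nonvoid with probability
\begin{equation}
g(x)=\prod_i\bigl(1-q_i+q_i\chi_i(x)\bigr)\in[\pi_0,1],
\end{equation}
where $\pi_0=\prod_i(1-q_i)$. Given that it is nonvoid, the nonempty nodes belong to $T$ independently with probabilities $q_i$. Erasing the void rounds from $Z$ therefore gives $Q$. In particular, $\nu$ is a stationary measure of $Z$ if and only if $g\nu$ is one of $Q$.

A nonempty node $i$ transmits alone in a round with probability $\sigma_i$, regardless of the other queues. Thus the mean net input to queue $j$ in one round is
\begin{equation}\label{eq:drift}
\lambda_jg(x)+\sum_i\sigma_i\chi_i(x)P_{ij}-\sigma_j\chi_j(x).
\end{equation}
We will also use
\begin{equation}
h(x)=g(x)-\sum_iq_i\chi_i(x),\qquad \kappa=\sum_iq_i\rho_i .
\end{equation}
Making node $i$ nonempty raises $g$ by at most $q_i$. Hence $g$ is nondecreasing and $h$ is nonincreasing.

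\begin{lemma}\label{lem:mono}
Drive two copies of $Z$ with the same sets $T$ and next positions, and with arrivals $A\le A'$ in each round. If $Z_0\le Z_0'$, then $Z_n\le Z_n'$ for all $n$.
\end{lemma}

\begin{proof}
Consider one round from states $x\le x'$. If it is nonvoid for $x$, it is nonvoid for $x'$, and both copies make the same packet movement, if any. Suppose it is void for $x$ only. Then $x$ is unchanged, and a coordinate $x'_i$ can decrease only if $T=\{i\}$. In that case $x_i=0$ and $x_i'\ge1$, so the order is kept.
\end{proof}

\subsection{Limiting laws}

For a set $J$ of nodes, let $Z^J$ start with infinite queues on $J$ and empty queues elsewhere. This is the smallest state of a closed set of states, so the law of $Z_n^J$ increases with $n$. The space $(\mathbb{Z}_+\cup\{\infty\})^N$ is compact, and each round acts on it continuously. The laws therefore converge to a stationary law $\nu_J$. By Lemma~\ref{lem:mono}, $\nu_J$ increases with $\lambda$, and it is dominated by every stationary law whose queues in $J$ are infinite.

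Let $G_J$, $H_J$, $\beta^J_i$ and $\gamma^J_j$ be the means under $\nu_J$ of $g$, $h$, $\chi_i$ and \eqref{eq:drift}, respectively. We omit $J$ when it is empty, and we write $b$ for $\{b\}$. Then $G\le G_J$ and $H\ge H_J$.

\begin{lemma}\label{lem:limit}
(a) There is a set $\cI_J\supseteq J$ such that, $\nu_J$-almost surely, the infinite queues are exactly those in $\cI_J$.

(b) We have $\gamma^J_j\ge0$ for $j\notin J$, and $\gamma^J_j=0$ for $j\notin\cI_J$.

(c) If $u$ is a nondecreasing function of $(\chi_1,\dots,\chi_N)$, then $\frac1n\sum_{k<n}u(Z^J_k)\to\nu_J(u)$ almost surely.
\end{lemma}

\begin{proof}
(a) The event $\{x_i<\infty\}$ is invariant. If it has positive probability, then conditioning $\nu_J$ on it gives a stationary law that dominates $\nu_J$. So the event has probability one.

(b) For $j\notin J$, the mean $\E Z^J_{n,j}$ is finite and nondecreasing, and its increments tend to $\gamma_j^J$. For $j\notin\cI_J$, run the chain in stationarity. The ratio $(Z_{n,j}-Z_{0,j})/n$ is bounded, has mean $\gamma^J_j$, and tends to zero in probability.

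(c) Resetting the chain to its initial state every $m$ rounds can only decrease it, and it makes the blocks of $m$ rounds i.i.d. The lower limit of the averages is thus at least $\frac1m\sum_{k<m}\E u(Z^J_k)$, which tends to $\nu_J(u)$ as $m\to\infty$. Next, $Z^J$ is dominated by a stationary copy. By Birkhoff's theorem, the averages of that copy converge to a limit with mean $\nu_J(u)$. This limit is almost surely at least $\nu_J(u)$, so it equals $\nu_J(u)$.
\end{proof}

\begin{lemma}\label{lem:crit}
(a) We have $\beta_i\le\rho_iG$, with equality if the network is stable. The network is stable if and only if $\rho G<1$.

(b) If $\sum_iq_i\le1$, the network is stable if and only if $\kappa+\rho H<1$. In that case $H=(1-\kappa)G$, and
\begin{equation}\label{eq:margin}
1-\kappa-\rho H=(1-\kappa)(1-\rho G).
\end{equation}
\end{lemma}

\begin{proof}
(a) By the minimality of $\nu$, stability is equivalent to $\cI=\emptyset$. From \eqref{eq:y} and \eqref{eq:drift}, the $i$th entry of $\gamma(\Id-P)^{-1}$ is $\sigma_i(\rho_iG-\beta_i)$. It is nonnegative by Lemma~\ref{lem:limit}(b). If $i\in\cI$, then $\rho_iG\ge\beta_i=1$. If $\cI=\emptyset$, then $\gamma=0$ and the empty state has positive mass, so $\rho_iG=\beta_i<1$ for every $i$.

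(b) Part (a) gives $H\ge(1-\kappa)G$, with equality in the stable case. Also $h\ge1-\sum_iq_i\ge0$ and $h(0)>0$. In the stable case we get $H>0$, hence $\kappa<1$, and \eqref{eq:margin} is positive. Conversely, if $\kappa+\rho H<1$, then $\kappa<1$ and $\rho G\le\rho H/(1-\kappa)<1$.
\end{proof}

\begin{lemma}\label{lem:escape}
If $J\neq\emptyset$, and $y_j>0$ and $\gamma_j^J>0$ for all $j\in J$, then the network is transient.
\end{lemma}

\begin{proof}
Let $W_{n,j}$ be the net input to $j\in J$ during the first $n$ rounds of $Z^J$. Since $\chi_j=1$, its conditional mean increment \eqref{eq:drift} is nondecreasing in the state. Lemma~\ref{lem:limit}(c) and the strong law for bounded martingale differences give $W_{n,j}/n\to\gamma_j^J>0$. For some integer $K$, therefore, with positive probability $W_{n,j}>-K$ for all $n$ and all $j\in J$.

Start $Z$ with $K$ packets at each node of $J$ and none elsewhere. On the event just described, it makes the same moves as $Z^J$, and its queues in $J$ tend to infinity. This initial state is reachable from $0$: since $y_j>0$, packets can be brought to $j$ one at a time while all other nodes stay silent.
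\end{proof}

\subsection{The dominant system: the bottleneck sends dummy packets}

The nodes other than $b$ in the dominant system behave as in $Z^b$ with the void rounds erased. Among the first $n$ rounds, $\sigma_bn+o(n)$ have $T=\{b\}$. By Lemma~\ref{lem:limit}(c) and the martingale strong law, $G_bn+o(n)$ are nonvoid. Hence
\begin{equation}
\mu_b=\sigma_b/G_b,\qquad y_b/\mu_b=\rho G_b .
\end{equation}
If $\rho G_b<1$, then $\rho G<1$, and the network is stable.

For the converse, put $d_j=\sigma_j\beta_j^J-y_j/\rho$. Subtracting the equation $y=\lambda+yP$, divided by $\rho$, from the mean of \eqref{eq:drift} gives
\begin{equation}\label{eq:d}
\gamma_j^J=\lambda_j\Bigl(G_J-\frac1\rho\Bigr)+\sum_id_iP_{ij}-d_j .
\end{equation}
Take $J=\{b\}$ and suppose that $\rho G_b>1$. For $j\in\cI_b$ we have $d_j=\sigma_j(1-\rho_j/\rho)\ge0$, with strict inequality unless $j$ is a bottleneck. For $j\notin\cI_b$, the left side of \eqref{eq:d} is zero. Every principal submatrix $\tilde P$ of $P$ satisfies $(\Id-\tilde P)^{-1}\ge0$, so $d\ge0$ at these nodes too.

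By the choice of $b$, there is a path $j_0,\dots,j_k=b$ that starts at a source and meets no bottleneck before $b$. We claim that $d_{j_l}>0$ for $l<k$. This is clear if $j_l\in\cI_b$. Otherwise it follows from \eqref{eq:d}, using $\lambda_{j_0}>0$ when $l=0$ and $d_{j_{l-1}}>0$ when $l>0$. Since $d_b=0$, equation \eqref{eq:d} at $j=b$ now gives $\gamma_b^b>0$. Lemma~\ref{lem:escape} completes the proof of (i).

The first claim of (ii) holds because $\rho$ and $G$ are nondecreasing in $\lambda$. Along a ray, the node $b$ can be kept fixed and $\rho G_b$ is strictly increasing. This gives the second claim.

For (iii), it remains to treat the case $\rho G_b=1$. Here $d_b=0$, and \eqref{eq:d} with Lemma~\ref{lem:limit}(b) gives $d_j\le\sum_id_iP_{ij}$ for $j\ne b$. Hence $d\le0$, that is, $\beta_j^b\le\rho_j/\rho$ for all $j$. It follows that $H\ge H_b\ge(1-\kappa)/\rho$. By Lemma~\ref{lem:crit}(b) the network is unstable. Theorem~\ref{thm:region} is proved.

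\subsection{Proof of Corollary \ref{cor:closed}}
\label{sec:cor}

We use Jackson's theorem \cite{Jackson}. Consider an open network of exponential single-server queues with Poisson inputs and Markov routing. If all loads are below one, it has a stationary law with independent geometric coordinates, and each queue is nonempty with probability equal to its load.

Give every bottleneck an infinite queue. The other nodes have no exogenous arrivals, and in each round at most one packet moves, with constant probabilities. They form a uniformized Jackson network with loads $\rho_j/\rho<1$. This gives a stationary law $\nu'$ with $\nu'(\chi_j)=\rho_j/\rho$ for all $j$, and with $\nu'(g)=\Pi$.

Let $J$ be the set of sources. Since $\nu'$ dominates $\nu_J$, the set $\cI_J$ contains only bottlenecks. So $d=0$ on $\cI_J$, and \eqref{eq:d} gives $d=0$ everywhere. The two laws thus give the same mean to each $\chi_j$. As $g$ is nondecreasing and $h$ is nonincreasing, it follows that $G_J=\Pi$.

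If $\rho\Pi<1$, then $\rho G<1$. If $\rho\Pi>1$, then \eqref{eq:d} gives $\gamma^J_j=\lambda_j(\Pi-1/\rho)>0$ for $j\in J$, and Lemma~\ref{lem:escape} applies.

\section{Proof of Theorem \ref{thm:ptas}}
\label{sec:proof2}

Let $\theta^*(a)=\sup\{\theta:\theta\lambda^0\in\cR(a)\}$. We show that $\theta^*(a)$ is nearly determined by a bounded number of linear statistics of the packet flows. We then search over these statistics by linear programming. It suffices to prove \eqref{eq:goal} with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for $\varepsilon<1/2$.

\subsection{Flow variables and a degenerate case}

At $\lambda=\lambda^0$, put $f_{ij}=y_iP_{ij}$. The pairs $(y,f)$ produced by controllers are exactly the nonnegative solutions of
\begin{equation}\label{eq:LP}
\begin{gathered}
y_j=\lambda_j^0+\sum_if_{ij},\qquad \sum_jf_{ij}=(1-p_{iD})y_i,\\
f_{ij}\le p_{ij}\Bigl((1-p_{iD})y_i-\sum_{k<j,\,k\ne i}f_{ik}\Bigr),\quad j\ne i .
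\end{gathered}
\end{equation}
Indeed, by \eqref{eq:P}, $a_{ij}$ is the ratio of the two sides of the last inequality, taken as zero when both vanish. Note that $\rho$ is a maximum of linear functions of $y$.

Suppose that some node, say node 1, has $q_1>1-\varepsilon$. Then $g$ lies between $1-\varepsilon$ and $1$ times $1-q_1+q_1\chi_1$. Put $\ell=(1-q_1)\rho+q_1\rho_1$. If $\ell<1$, then all $\lambda_i<1$, and $G\le1-q_1+q_1\rho_1G$ gives $\rho G<1$. Conversely, if the network is stable, then
\[
G\ge(1-\varepsilon)(1-q_1+q_1\rho_1G)>(1-\varepsilon)\ell G .
\]
So $\theta^*(a)$ lies between $1/\ell$ and $1/((1-\varepsilon)\ell)$, with $\ell$ evaluated at $\lambda^0$. Minimizing $\ell$ subject to \eqref{eq:LP} is a linear program, and this settles the case.

From now on all $q_i\le1-\varepsilon$. At most one $q_i$ exceeds $1/2$, and $1-t\ge4^{-t}$ on $[0,1/2]$. Therefore $\pi_0\ge\varepsilon/4$. Put
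\[
\eta=\frac{\varepsilon}{1+\varepsilon},\quad C=\frac{V}{\pi_0},\quad w_i=\frac{q_i}{\sigma_i},\quad c=(\Id-P)^{-1}w .
\]
Then $1\le w_i\le c_i\le C$ and $\kappa=\sum_i\lambda_ic_i$. In particular, $\kappa<1$ implies $\sum_i\lambda_i<1$. Since $G$ is nondecreasing in $\lambda$, Lemma~\ref{lem:crit} shows that if $(1+\varepsilon)\lambda$ is stable, then at $\lambda$
\begin{equation}\label{eq:slack}
\kappa\le1-\eta,\qquad \rho G\le1-\eta,\qquad \rho\le1/\pi_0 .
\end{equation}

\subsection{Evaluating a given controller}

Let $\|x\|=\sum_ic_i|x_i|$.

\begin{lemma}\label{lem:contract}
Let $\kappa\le1$, and drive $Z$ and $Z'$ from finite states $x$ and $x'$ with the same rounds. Then
\begin{multline}\label{eq:contract}
\E\|Z_n-Z_n'\|+(1-\kappa)\sum_{k<n}\sum_iq_i\E|\chi_i(Z_k)-\chi_i(Z'_k)|\\
\le\|x-x'\| .
\end{multline}
Moreover, $\E\|Z_1-x\|^2\le12C^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:drift}, the drift of $\|Z_n\|$ is
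\begin{equation}\label{eq:normdrift}
\kappa g-\sum_iq_i\chi_i=\kappa h-(1-\kappa)\sum_iq_i\chi_i .
\end{equation}
Since $h$ is nonincreasing, this gives \eqref{eq:contract} when $x\le x'$. In general, compare both chains with the chain started from the coordinatewise minimum of $x$ and $x'$, and add the two bounds. Finally, $\|Z_1-x\|\le2C+\|A\|$ and $\E\|A\|^2\le\kappa^2+C\kappa\le2C^2$.
\end{proof}

For a function $u$, let $u_m(x)=\E[u(Z_m)\mid Z_0=x]$. The Doob martingale of $u(Z_n)$ gives
\begin{multline}\label{eq:doob}
\Var\,u(Z_n)\le\Var\,u_n(Z_0)\\+\sum_{m<n}\E\bigl[u_m(Z_{n-m})-u_m(Z_{n-m-1})\bigr]^2 .
\end{multline}

\begin{lemma}\label{lem:eval}
Given $a$, one can find $\theta$ such that $\theta\lambda^0\in\cR(a)$ and $\theta^*(a)\le(1+\varepsilon)^2\theta$, with failure probability at most $\alpha$. The time is polynomial in the input size, $V$, $1/\varepsilon$ and $\log(1/\alpha)$.
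\end{lemma}

\begin{proof}
Start $Z$ empty. Put $H^{(n)}=\E h(Z_n)\ge H$ and $m_n=\E\|Z_n\|$.

Assume first that $(1+\varepsilon)\lambda$ is stable. Apply \eqref{eq:doob} to each function $c_jx_j$ and sum over $j$. Lemma~\ref{lem:contract} gives $\sum_j\Var(c_jZ_{n,j})\le12C^2n$. By \eqref{eq:slack}, $\Pr(Z_{n,j}=0)\ge1-\beta_j\ge\eta$, and so $\eta(\E Z_{n,j})^2\le\Var\,Z_{n,j}$. By the Cauchy--Schwarz inequality, $m_n\le C\sqrt{12Nn/\eta}$.

The function \eqref{eq:normdrift} is nonincreasing, so the increments of $m_n$ are nonincreasing. It also equals $h-(1-\kappa)g$. Therefore
\[
\frac{m_n}{n}\ge m_{n+1}-m_n\ge H^{(n)}-(1-\kappa)G=H^{(n)}-H .
\]
Fix $n=\lceil48NC^2\pi_0^{-2}\eta^{-5}\rceil$. Then $\rho(H^{(n)}-H)\le\eta^2/2$, and \eqref{eq:margin} and \eqref{eq:slack} give $\kappa+\rho H^{(n)}\le1-\eta^2/2$.

Now let $\rho^0$ be the value of $\rho$ at $\lambda^0$. Since $\pi_0\le G\le1$, we have $1\le\theta^*(a)\rho^0\le1/\pi_0$. Examine the points $\theta=(1+\varepsilon)^k/(4\rho^0)$, $k\ge0$, at which $\theta\rho^0\le1/\pi_0$ and $\kappa<1$. At each of them, estimate $H^{(n)}$ to within $\pi_0\eta^2/8$ by independent simulations. Since $0\le h\le1$, Hoeffding's inequality shows that polynomially many runs suffice. Accept $\theta$ if the estimated value of $\kappa+\rho H^{(n)}$ is at most $1-\eta^2/4$.

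When all estimates are accurate, every accepted point is stable by Lemma~\ref{lem:crit}(b), and every grid point below $\theta^*(a)/(1+\varepsilon)$ is accepted. Return the largest accepted point.
\end{proof}

\subsection{Comparing two controllers}

Fix a small $\xi\in(0,1)$, to be chosen in terms of $V$ and $\varepsilon$. Below, the constants in $O(\cdot)$ depend only on $V$ and $\varepsilon$, and they are computable from them.

Let $\delta_1=\xi$ and $\delta_{k+1}=\xi^2\delta_k^2$. Since $\sum_iq_i\le1$, there is $k\le\lceil1/\xi\rceil$ such that the $q_i$ in $(\delta_{k+1},\delta_k]$ sum to at most $\xi$. Call the corresponding nodes \emph{intermediate}, and write $\delta=\delta_k$. Let $\cB=\{i:q_i>\delta\}$ be the set of \emph{big} nodes, so that $|\cB|\le1/\delta$. Let $\cS$ be its complement, which includes the intermediate nodes. Define
\[
\phi_0(x)=\sum_{i\in\cS}q_i\chi_i(x),\qquad
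\phi_j(x)=\sum_{i\in\cS}\sigma_iP_{ij}\chi_i(x),\ \ j\in\cB .
\]

\begin{lemma}\label{lem:conc}
If the network is stable and $\kappa\le1-\eta/2$, then under $\nu$
\[
\sum_{j\in\cB\cup\{0\}}\E|\phi_j-\E\phi_j|=O(\xi).
\]
\end{lemma}

\begin{proof}
The intermediate nodes contribute at most $2\xi$ in total. The remaining part of each $\phi_j$ has the form $u=\sum_i\alpha_i\chi_i$ with $0\le\alpha_i\le\min(q_i,\xi^2\delta^2)$. The two terms on the left of \eqref{eq:contract} give, respectively,
\begin{gather*}
|u_m(x)-u_m(x')|\le\xi^2\delta^2\|x-x'\|,\\
\sum_m|u_m(x)-u_m(x')|\le2\|x-x'\|/\eta .
\end{gather*}
Hence $\sum_m|u_m(x)-u_m(x')|^2\le2\xi^2\delta^2\|x-x'\|^2/\eta$.

Apply \eqref{eq:doob} to the stationary chain. This chain is aperiodic and positive recurrent, so $\Var\,u_n(Z_0)\to0$. We obtain $\Var\,u\le24C^2\xi^2\delta^2/\eta$. There are at most $1+1/\delta$ such functions $u$, each with standard deviation $O(\xi\delta)$.
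\end{proof}

The \emph{signature} of a controller is the following list of numbers, evaluated at $\lambda^0$:
\[
(y_i)_{i\in\cB},\qquad (f_{ij})_{i,j\in\cB},\qquad \kappa_\cS=\sum_{i\in\cS}w_iy_i .
\]
It has at most $(1+1/\delta)^2$ entries, all in $[0,C]$. Put $\zeta=\xi\delta^2$. Primes will refer to a second controller $a'$.

\begin{lemma}\label{lem:compare}
Suppose that the signatures of $a$ and $a'$ differ by at most $\zeta$ in every entry, and let $\lambda=\theta\lambda^0$ with $\theta\le1$. Then $|\kappa-\kappa'|=O(\xi)$. If $\lambda$ is stable under both controllers and $\kappa,\kappa'\le1-\eta/2$, then also $|G-G'|=O(\xi)$.
\end{lemma}

\begin{proof}
In this proof all rates are evaluated at $\lambda$. The signature entries are multiplied by $\theta\le1$, so they still differ by at most $\zeta$. The first claim follows from $\kappa=\kappa_\cS+\sum_{i\in\cB}w_iy_i$.

\emph{The coupling.} Let $*$ stand for any position outside $\cB$. Apart from exogenous arrivals, a round affects the big nodes through at most one \emph{move}. For $i\in\cB$ and $j\in\cB\cup\{*\}$, the move $i\to j$ has probability $\sigma_i\chi_iP_{ij}$, where $P_{i*}=1-\sum_{j\in\cB}P_{ij}$. For $j\in\cB$, the move $*\to j$ has probability $\phi_j$. A move occurs only in a nonvoid round.

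Let the two chains make each move together with the smaller of its two probabilities. On the remaining event, couple the indicators of a void round maximally. They then differ with probability $|g-g'|$, where $g=g(Z)$ and $g'=g(Z')$. Complete each round according to its conditional law, and use the same independent vector $A$ for both chains.

Start this coupled chain with marginals $\nu$ and $\nu'$. The time averages of its laws are tight, so it has a stationary law with these marginals. All expectations below refer to that law. Put $M=\E|g-g'|$, so that $|G-G'|\le M$.

\emph{The big nodes.} Let $P_\cB$ and $w_\cB$ be the restrictions of $P$ and $w$ to $\cB$. Put $\tilde c=(\Id-P_\cB)^{-1}w_\cB$, whose entries are at most $C$, and
\[
\Delta=\sum_{i\in\cB}\tilde c_i|Z_i-Z_i'| .
\]
Joint moves do not change $\Delta$. To bound its drift, first apply any removal of a packet from a node that is nonempty in only one chain. Such a removal from $i$ lowers $\Delta$ by $\tilde c_i$. Bound all other changes by the triangle inequality. With $e_i=\sum_{j\in\cB}|P_{ij}-P'_{ij}|$, the contributions are as follows.
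\begin{itemize}
\item Arrivals contribute at most $|g-g'|\sum_{j\in\cB}\tilde c_j\lambda_j$.
\item The moves $*\to j$ contribute at most $\tilde c_j|\phi_j-\phi_j'|$.
\item If $i\in\cB$ is nonempty only in $Z$, its moves contribute at most $\sigma_i(-\tilde c_i+\sum_{j\in\cB}P_{ij}\tilde c_j)=-q_i$.
\item If $i$ is nonempty only in $Z'$, they contribute at most $-q_i+C\sigma_ie_i$.
\item If $i$ is nonempty in both chains, they contribute at most $4C\sigma_ie_i$.
\end{itemize}
The terms containing $e_i$ occur only when $Z_i'>0$. We have $\sigma_i\beta_i'=y_i'G'\le y_i'$ and $y_i'|P_{ij}-P'_{ij}|\le2\zeta$. So these terms have total mean at most $8C\zeta|\cB|^2=O(\xi)$. As in Lemma~\ref{lem:limit}(b), the mean drift of $\Delta$ is zero. Thus
\begin{multline}\label{eq:big}
\sum_{i\in\cB}q_i\E|\chi_i-\chi_i'|\\
\le\sum_{j\in\cB}\tilde c_j\bigl(\lambda_jM+\E|\phi_j-\phi_j'|\bigr)+O(\xi).
\end{multline}

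By Lemma~\ref{lem:crit}(a), $\E\phi_j=G\psi_j$, where
\[
\psi_j=\sum_{i\in\cS}y_iP_{ij}=y_j-\lambda_j-\sum_{i\in\cB}y_iP_{ij}.
\]
The last expression shows that $\sum_{j\in\cB}|\psi_j-\psi_j'|=O(\xi)$. Lemma~\ref{lem:conc} then bounds the right side of \eqref{eq:big} by $M\sum_{j\in\cB}\tilde c_j(\lambda_j+\psi_j)+O(\xi)$. Moreover,
\[
\sum_{j\in\cB}\tilde c_j(\lambda_j+\psi_j)=y_\cB(\Id-P_\cB)\tilde c=\kappa-\kappa_\cS .
\]

\emph{The other nodes.} Factor $g=g_\cB\,g_\cS$ according to the two sets of nodes. Both factors lie in $[0,1]$. Since $|g_\cB-g_\cB'|\le\sum_{i\in\cB}q_i|\chi_i-\chi_i'|$, we have shown that
\[
\E|g_\cB-g_\cB'|\le(\kappa-\kappa_\cS)M+O(\xi).
\]
The factor $g_\cS$ is within $\sum_{i\in\cS}q_i^2\le\xi$ of $\exp(\phi_0-\sum_{i\in\cS}q_i)$, whose exponent is nonpositive. Also $\E\phi_0=\kappa_\cS G$. By Lemma~\ref{lem:conc},
\[
\E|g_\cS-g_\cS'|\le\E|\phi_0-\phi_0'|+2\xi\le\kappa_\cS M+O(\xi).
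\]
Adding the two bounds gives $M\le\kappa M+O(\xi)$. Since $1-\kappa\ge\eta/2$, we conclude that $M=O(\xi)$.
\end{proof}

\subsection{The algorithm}

Cover the range of signatures by closed cubes of side $\zeta$. Their number is bounded by a function of $V$ and $\varepsilon$. For each cube, minimize $\rho$ subject to \eqref{eq:LP} and to the signature lying in the cube. This is a linear program. If it is feasible, call the resulting controller the \emph{representative} of the cube.

Let $a$ be any controller, and let $a'$ be the representative of a cube containing its signature. Then $\rho'\le\rho$. We claim that, for $\xi$ small enough,
\begin{equation}\label{eq:rep}
\theta^*(a')\ge\theta^*(a)/(1+\varepsilon).
\end{equation}
Suppose not, and take any $\theta<\theta^*(a')$. Then $\theta<1$, and \eqref{eq:slack} holds for $a$ at $\theta\lambda^0$. The first part of Lemma~\ref{lem:compare} gives $\kappa'\le1-\eta/2$. The second part then gives
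\[
\rho'G'\le\rho\,(G+O(\xi))\le1-\eta/2 .
\]
By \eqref{eq:margin}, $\kappa'+\rho'H'\le1-\eta^2/4$. Both $\kappa'$ and $\rho'$ are proportional to $\theta$, while $H'$ is nonincreasing in $\theta$. By Lemma~\ref{lem:crit}(b), $(1+\eta^2/4)\theta\lambda^0$ is stable under $a'$. Letting $\theta\uparrow\theta^*(a')$ gives a contradiction, which proves \eqref{eq:rep}.

Finally, apply Lemma~\ref{lem:eval} to every representative, with total failure probability at most $1/4$. Return the largest value $\theta$ found, together with its controller. That controller stabilizes $\theta\lambda^0$, and by \eqref{eq:rep} we have $\sup_a\theta^*(a)\le(1+\varepsilon)^3\theta$. Theorem~\ref{thm:ptas} is proved.

\section{Proof of Theorem \ref{thm:hard}}
\label{sec:proof3}

We reduce from \textsc{Exact Cover by 3-Sets}, which is NP-complete \cite{Garey}. An instance has $n$ elements and $m$ triples, and asks whether some of the triples partition the elements. We may assume that $3$ divides $n$ and that every element lies in a triple.

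Create a source for each element and a relay for each triple. Let $N=n+m$. Every node transmits with probability $q=1/(2N)$, and we write $\sigma$ for the common value of the $\sigma_i$. Sources have arrival rate $\theta$ and $p_{iD}=3/4$. Relays have no traffic of their own, and $p_{jD}=1$. Set $p_{ij}=1$ if element $i$ lies in triple $j$, and let all other links be absent. Let $\Theta$ be the supremum of the rates $\theta$ that some controller stabilizes.

A controller amounts to a choice of numbers $P_{ij}\ge0$ on the source--relay links such that $s_i=3/4+\sum_{j\neq i}P_{ij}\le1$. Call it \emph{full} if every $s_i=1$. For each relay put $z_j=\sum_iP_{ij}\le3/4$, and let
\[
\Pi(z)=\prod_{j=1}^m(1-q+qz_j).
\]
Under a full controller, all sources are bottlenecks, $\rho=\theta/\sigma$, and $\rho_j/\rho=z_j$. By Corollary~\ref{cor:closed}, its stability threshold is $\sigma/\Pi(z)$.

Now take any controller. Increase its numbers $P_{ij}$ to obtain a full controller, with relay loads $\bar z\ge z$ and $\sum_j\bar z_j=n/4$. If all sources have infinite queues, then under the original controller the relays form a Jackson network with loads $z_j$. Its stationary law dominates $\nu$. Also, $\Pi(z)-q\sum_jz_j$ is nonincreasing in $z$. Therefore
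\[
H\ge\Pi(z)-nq-q\sum_jz_j\ge\Pi(\bar z)-\frac{5nq}{4}.
\]
Moreover $H\ge0$, $\rho\ge\theta/\sigma$, and
\[
\kappa=\frac{\theta q}{\sigma}\sum_{i=1}^n\Bigl(1+\frac1{4s_i}\Bigr)\ge\frac{\theta}{\sigma}\cdot\frac{5nq}{4}.
\]
By Lemma~\ref{lem:crit}(b), stability requires $\theta<\sigma/\Pi(\bar z)$. Hence $\Theta=\sigma/\min\Pi(z)$, where the minimum is over full controllers.

The full controllers form a product of simplices, on which $\log\Pi$ is concave. The minimum is thus attained when each source uses a single relay. If relay $j$ serves $k_j\in\{0,1,2,3\}$ sources, then $\sum_jk_j=n$ and
\[
\log\Pi=m\log(1-q)+\sum_j\omega(k_j),
\]
where $\omega(k)=\log(1+rk/4)$ and $r=q/(1-q)$.

On $[0,3]$ we have $\omega''\le-q^2/64$. So $\omega(k)-k\,\omega(3)/3$ is zero for $k=0,3$, and it is at least $\varepsilon_0=q^2/64=1/(256N^2)$ for $k=1,2$. An assignment with all $k_j\in\{0,3\}$ exists exactly when there is an exact cover. Put
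\[
\Theta_0=\sigma(1-q)^{-m}(1+3r/4)^{-n/3}.
\]
If there is an exact cover, then $\Theta=\Theta_0$. Otherwise $\Theta\le e^{-\varepsilon_0}\Theta_0<\Theta_0/(1+\varepsilon_0)$.

The rational rate $\Theta_0/(1+\varepsilon_0)$ can therefore be stabilized if and only if an exact cover exists. An algorithm that achieves \eqref{eq:goal} with $\varepsilon=\varepsilon_0$ also distinguishes the two cases. Since $1/\varepsilon_0$ is polynomial in $N$, Theorem~\ref{thm:hard} follows.

\section{Numerical Results}
\label{sec:results}

We illustrate the results on a network with one source (node 1) and three relays (nodes 2, 3 and 4). Let $q_i=0.1$ for every node and $p_{1D}=0.1$. For each relay $j$, let $p_{1j}=0.9$ and $p_{jD}=0.2$. The relays have no other links.

Choose the acceptance probabilities so that $P_{1j}=t$ for each relay. For $t\le0.2$ the source is a bottleneck, and Corollary~\ref{cor:closed} gives the stability threshold
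\[
\lambda_1^*(t)=\frac{0.0729\,(0.1+3t)}{(0.9+0.5t)^3}.
\]
Table~\ref{table} lists some values.

\begin{table}[t]
\caption{Stability threshold of the source}
\label{table}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$t$ & $0$ & $0.05$ & $0.10$ & $0.15$ & $0.20$\\ \hline
$\lambda_1^*(t)$ & $0.0100$ & $0.0230$ & $0.0340$ & $0.0433$ & $0.0510$\\ \hline
\end{tabular}
\end{table}

The value $t=0.2$ corresponds to $(a_{12},a_{13},a_{14})=(20/81,\,20/63,\,4/9)$, and it makes all four nodes bottlenecks. It is optimal. If the set of nonempty nodes is $U$, a slot delivers a packet with probability $0.1\cdot0.9^{|U|-1}\sum_{i\in U}p_{iD}$. This never exceeds $0.05103=\lambda_1^*(0.2)$.

Controllers with values in $\{0,1\}$ do much worse. Without cooperation, the threshold is $0.01$. Otherwise, the first accepting relay has $P_{1j}=0.81$, so it must transmit in at least a fraction $4.05\lambda_1$ of the slots. This forces $\lambda_1<0.0247$. In this network, partial cooperation more than doubles the stable throughput of every all-or-nothing controller.

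\section{Conclusion}
\label{sec:conclusion}

We showed that cooperative ALOHA on a collision channel with erasures becomes monotone under a change of clock, whatever its size and topology. For Bernoulli arrivals and static flow controllers, one dominant system then determines the stability region, up to its boundary in general and exactly when $\sum_iq_i\le1$. Under the latter condition, and with direct links bounded below, the best static controller can be approximated to any fixed accuracy in randomized polynomial time, although the exact problem is NP-hard. Our results do not cover the optimization problem for $\sum_iq_i>1$, controllers that react to the queue lengths, or multi-packet reception.

\end{document}
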